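\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dep}{dep}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mm}{\mathsf m}
\newcommand{\ee}{\mathbf e}

\title{Quadratically Regularized Optimal Transport Beyond the Affine Case:\\
Sharp Worst-Case Localization over Source Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

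\begin{document}
\maketitle

\begin{abstract}
For an affine Monge map, the optimizer of quadratically regularized optimal transport stays within distance $O(\ell)$ of the Monge graph, where $\ell=\eps^{1/(d+2)}$. The constant depends on the source only through its density bounds and a measure density constant. We show that in dimension $d\ge2$ no other map with a $C^3$ strongly convex potential has this property, and we determine what replaces it. Fix any such non-affine map, and let the source range over Lipschitz domains, with these constants fixed at sufficiently permissive values. The worst-case mass at distance at least $t$ from the graph is then of order $\ell^4/t^2$, from $t\asymp\ell$ up to a cutoff beyond which it vanishes. The cutoff has order $\eps^{1/8}$ for $d=2$ and order $1$ for $d\ge3$. Hence the worst-case rate $\ell$ survives in $L^p$ exactly for $p\le6$ when $d=2$, and for $p\le4$ when $d\ge3$. The extremal domains depend on $\eps$. If the boundary need not be Lipschitz, a single connected domain reaches the cutoff along a sequence $\eps\to0$, up to an arbitrarily slowly vanishing factor. The upper bounds follow from inequalities valid for every compactly supported source.
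\end{abstract}

\section{Introduction}

Optimal transport (OT) looks for the cheapest way to rearrange one probability measure into another. In machine learning, the coupling itself is often used as a correspondence between two data sets or as a neighborhood graph on one \cite{BSR,ZMMS}. The support of the data is seldom convex or even known, so guarantees that do not depend on its shape are especially useful.

Let $\mu,\nu$ be compactly supported probability measures on $\R^d$, and let $\Pi(\mu,\nu)$ be the set of their couplings. We use the cost $\frac12\|x-y\|^2$. If $\mu$ has a density, the optimal coupling is carried by the graph of the Monge map $T=\nabla\varphi$, with $\varphi$ convex \cite{Brenier}.

\paragraph{Regularization and sparsity.}
Quadratically regularized optimal transport (QOT) is the problem
\begin{equation}\label{eq:QOT}
\min_{\pi\in\Pi(\mu,\nu)}\ \int\frac12\|x-y\|^2\,d\pi+\frac\eps2\Big\|\frac{d\pi}{d(\mu\otimes\nu)}\Big\|_{L^2(\mu\otimes\nu)}^2 .
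\end{equation}
The density of its optimizer $\pi_\eps$ is the positive part of a dual slack, so it can vanish on large sets \cite{LMM,Nutz}.

\paragraph{Localization around the Monge coupling.}
Define the natural length scale and the vertical bias by
\[
\ell\coloneqq\eps^{\frac1{d+2}},\qquad b\coloneqq\sup_{(x,y)\in\spt\pi_\eps}\|y-T(x)\|.
\]
For Lipschitz $T$ and regular marginals, Nguyen-Chi, Nguyen and Nguyen \cite{NNN} proved that $b\gtrsim\ell$, and that the mass of $\{\|y-T(x)\|\ge t\}$ is $O(\ell^2/t^2)$. For affine $T$ they proved $b\lesssim\ell$, by a reduction to the self-transport bound of Wiesel and Xu \cite{WX}. Gonz\'alez-Sanz and Nutz \cite{GN1} have since obtained $b\asymp\ell$ for smooth densities on smooth, uniformly convex domains.

The affine theorem has a feature that this later result does not share. Its constant depends on the source only through a lower density bound and the fraction of each ball that the domain occupies. Convexity, boundary charts and Poincar\'e constants play no role. We ask which other maps satisfy such a bound, and how far the tail bound of \cite{NNN} can be improved under the same information.

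\paragraph{Contributions.}
Let $\varphi$ be $C^3$ and strongly convex, and put
\[
t_*\coloneqq\ell^{[3-d]_+/2}=\begin{cases}\eps^{1/3},&d=1,\\ \eps^{1/8},&d=2,\\ 1,&d\ge3.\end{cases}
\]
\begin{enumerate}[leftmargin=15pt]
\item \textbf{Upper bounds for arbitrary sources.} We extend the self-transport bound to all such maps and all compactly supported sources (Theorem~\ref{thm:upper}). Under two-sided density bounds and a measure density condition, this gives $b\lesssim t_*$ and the tail bound $O(\ell^4/t^2)$ for $t\ge C\ell$.
\item \textbf{Matching lower bounds for every non-affine map.} Let $d\ge2$, and let the constants in these conditions be sufficiently permissive. For each non-affine $T$, both bounds are attained by uniform measures on Lipschitz domains that depend on $\eps$ and $t$ (Theorem~\ref{thm:tail}). This determines the worst-case $L^p$ bias for all $p\in[2,\infty]$ (Corollary~\ref{cor:Lp}).
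\item \textbf{One source for infinitely many $\eps$.} For such $d$ and $T$, one connected domain with the measure density condition, not required to be Lipschitz, attains $t_*$ along a sequence up to an arbitrarily slowly vanishing factor (Theorem~\ref{thm:fixed}). For $d\ge3$ the support can therefore converge arbitrarily slowly, even for a real-analytic map.
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:results} states the results, Section~\ref{sec:related} compares them with earlier work, and Section~\ref{sec:conclusion} discusses their limits. Complete proofs are in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
We write $B(x,r)$ for the closed Euclidean ball, $[s]_+=\max\{s,0\}$, and $\osc f=\sup f-\inf f$. The letters $c,C$ denote positive constants that may change from line to line. The relation $A\asymp B$ means $cB\le A\le CB$. For $L$-Lipschitz $T$, the directed Hausdorff distance from $\spt\pi_\eps$ to the graph of $T$ lies between $b/\sqrt{1+L^2}$ and $b$ \cite[Lemma 3.1]{NNN}. We therefore only discuss $b$.

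\subsection{Dual formulation and reduction to one marginal}
We use the following result of Nutz \cite[Theorem 2.2 and Lemma 2.5]{Nutz}. Let $\mu$ be a probability measure with full support on a compact metric space, and let $\mathsf c$ be a continuous cost. There are continuous $u,v$ such that the slack $\xi(x,z)=u(x)+v(z)-\mathsf c(x,z)$ satisfies
\begin{equation}\label{eq:marg}
\int[\xi(x,z)]_+\,\mu(dz)=\int[\xi(z,x)]_+\,\mu(dz)=\eps\qquad\text{for all }x.
\end{equation}
For any solution of \eqref{eq:marg}, $[\xi]_+/\eps$ is the density of the unique QOT optimizer in $\Pi(\mu,\mu)$ for the cost $\mathsf c$. If $\mathsf c$ is symmetric, one can take $u=v$. By normalization, \eqref{eq:marg} is also solvable for finite measures.

All rows of $[\xi]_+$ have the same integral. So for any $x,x'$ there is $z$ with $\xi(x,z)>0$ and $\xi(x,z)\ge\xi(x',z)$, that is,
\begin{equation}\label{eq:comp}
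\xi(x,z)>0,\qquad u(x')-u(x)\le\mathsf c(x',z)-\mathsf c(x,z).
\end{equation}
The analogous statement holds for $v$.

Now let $T=\nabla\varphi$ be invertible and $\nu=T_\#\mu$. As in \cite{NNN}, substitute $y=T(z)$. Up to a function of $x$ and a function of $z$, the quadratic cost becomes
\[
D(x,z)\coloneqq\varphi(x)-\varphi(z)-\langle T(z),x-z\rangle .
\]
Thus $\widetilde\pi_\eps\coloneqq(\mathrm{Id},T^{-1})_\#\pi_\eps$ is the optimizer in $\Pi(\mu,\mu)$ for the cost $D$. Unless stated otherwise, $u,v,\xi$ refer to this problem. Write $D=S+K$, with $S$ symmetric and $K$ antisymmetric. For $\varphi\in C^3$, the error formula of the trapezoidal rule gives
\begin{equation}\label{eq:K}
K(x,z)=\frac12\int_0^1s(1-s)\,\nabla^3\varphi\big(x+s(z-x)\big)[z-x]^3\,ds .
\end{equation}

\section{Results}\label{sec:results}

We fix the map and let the source vary. The target is always $\nu=T_\#\mu$.

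\begin{assumption}\label{as:T}
$T=\nabla\varphi$, where $\varphi\in C^3(\R^d)$ and $\lambda I\preceq\nabla^2\varphi\preceq LI$ for some $0<\lambda\le L$.
\end{assumption}
Let $M\coloneqq\max\{|\nabla^3\varphi(x)[w]^3|:x,w\in B(0,1)\}$. Then $M=0$ exactly when $T$ is affine on $B(0,1)$.

\begin{assumption}\label{as:mu}
$\mu(dx)=\rho(x)\mathbf 1_\Omega(x)\,dx$ for a connected open set $\Omega\subset B(0,1)$, and for some $\kappa\in(0,1)$,
\[
\kappa\le\rho\le\kappa^{-1},\qquad \Leb(\Omega\cap B(x,r))\ge\kappa r^d\quad\text{for all }x\in\overline\Omega,\ 0<r\le1 .
\]
\end{assumption}
Let $\mathcal M_\kappa$ be the class of these probability measures for which $\Omega$ is a Lipschitz domain.

\paragraph{Remark on assumptions.}
Every $\mu\in\mathcal M_\kappa$ satisfies Assumptions 1--3 of \cite{NNN}, up to the normalization $\spt\nu\subset B(0,1)$. For affine $T$, the explicit bound of \cite[Theorem 3.7]{NNN} gives $\sup_{\mu\in\mathcal M_\kappa}b\le C\ell$. That bound puts no quantitative condition on the Lipschitz charts, and neither does $\mathcal M_\kappa$.

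\subsection{Upper bounds for arbitrary sources}\label{sec:upper}

\begin{theorem}[Bias and tail without geometric assumptions]\label{thm:upper}
Let Assumption~\ref{as:T} hold, and let $\mu$ be any probability measure on $B(0,1)$. Let $r>0$ satisfy $r^2\mu(B(x,r))\ge\eps$ for all $x\in\spt\mu$. Then, with $C=C(\lambda,L)$,
\begin{align}
b^2&\le C\Big(r^2+\frac{Mr^5}{\eps}\Big),\label{eq:sup}\\
\int_{\|y-T(x)\|>Cr}\|y-T(x)\|^2\,d\pi_\eps&\le\frac{CM^2r^6}{\eps}\,\sup_x\mu(B(x,Cr)).\label{eq:energy}
\end{align}
\end{theorem}

\paragraph{Proof sketch.}
We compare $\widetilde\pi_\eps$ with the optimizer for the symmetric cost $S$. Their difference is a flux with zero marginals, driven by a force of size $Mr^3$. An energy identity gives \eqref{eq:energy}. For \eqref{eq:sup}, we show that flux can cross a level of the difference of potentials only if mass $c\eps/r^2$ lies within $CMr^3$ of that level. Such levels have total length $O(Mr^5/\eps)$. On the other hand, a long pair $(x,z)$ in the support crosses an interval of levels of length $c\|x-z\|^2$.

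For $M=0$, \eqref{eq:sup} recovers the self-transport and affine bounds up to the constant.

\begin{corollary}\label{cor:upper}
Under Assumptions~\ref{as:T} and~\ref{as:mu}, there is $C=C(d,\varphi,\kappa)$ such that for $\eps\le\kappa^2$,
\[
b\le Ct_*,\qquad \int_{\|y-T(x)\|>C\ell}\|y-T(x)\|^2\,d\pi_\eps\le C\ell^4,\qquad \sup_{x,z\in\overline\Omega}|u(x)+v(z)|\le Ct_*^2 .
\]
\end{corollary}

\subsection{Matching lower bounds for every non-affine map}\label{sec:lower}

Define the worst-case tail
\[
\mathsf P_\eps(t)\coloneqq\sup_{\mu\in\mathcal M_\kappa}\pi_\eps\big(\{\|y-T(x)\|\ge t\}\big).
\]

\begin{theorem}[Sharp worst-case tail]\label{thm:tail}
Let $d\ge2$, and let Assumption~\ref{as:T} hold with $M>0$. There is $\kappa_0=\kappa_0(d,\varphi)>0$ such that for each $\kappa\le\kappa_0$ there are $c,C,\eps_0>0$ for which, whenever $\eps\le\eps_0$,
\begin{enumerate}[label=(\roman*)]
\item $\mathsf P_\eps(t)\le C\ell^4/t^2$ for $t\ge C\ell$, and $\mathsf P_\eps(t)=0$ for $t\ge Ct_*$;
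\item $\mathsf P_\eps(t)\ge c\,\ell^4/t^2$ for $\ell\le t\le ct_*$.
\end{enumerate}
The bound (ii) is achieved by the uniform measure on a polyhedral domain depending on $\eps$ and $t$.
\end{theorem}

\paragraph{Proof sketch.}
The domain is a tree of small cubes, spaced at distance of order $\ell$ and joined by thin necks. Suppose only nearby points may be coupled. A tree carries no net flux, so the potential changes between consecutive cubes by approximately $K$, which has order $\ell^3$. Since $K$ is cubic, shifting a cube changes the sum of these increments. This lets us prescribe the potential.

We arrange the tree along Peano curves, with gaps wide enough to keep different branches uncoupled. The increments then add up to a large multiple of $t^2$ across gaps of width about $t$. Each such gap forces mass of order $\ell^{d+1}$ onto long pairs, and there is room for about $\ell^{3-d}/t^2$ of them.

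\begin{corollary}[Critical moments]\label{cor:Lp}
In the setting of Theorem~\ref{thm:tail}, for each $p\in[2,\infty]$ and all small $\eps$,
\[
\sup_{\mu\in\mathcal M_\kappa}\|y-T(x)\|_{L^p(\pi_\eps)}\asymp
\begin{cases}\ell^{\min\{1,\frac12+\frac3p\}},&d=2,\\[2pt] \ell^{\min\{1,\frac4p\}},&d\ge3.\end{cases}
\]
Consequently, for $d\ge2$, a map satisfying Assumption~\ref{as:T} has $\sup_{\mu\in\mathcal M_\kappa}b=O(\ell)$ for all small $\kappa$ if and only if it is affine on $B(0,1)$.
\end{corollary}

Being close to affine does not help. The lower bounds apply to $\varphi(x)=\frac12\|x\|^2+a\sin x_1$ for every fixed $a\in(0,1)$.

\subsection{A single source measure}\label{sec:fixed}

\begin{theorem}[One domain]\label{thm:fixed}
Let $d\ge2$, and let Assumption~\ref{as:T} hold with $M>0$. Let $f(\eps)>0$ tend to $0$ as $\eps\downarrow0$. There are a connected open set, whose uniform measure satisfies Assumption~\ref{as:mu}, and a sequence $\eps\to0$ along which
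\[
\pi_\eps\big(\{\|y-T(x)\|\ge f(\eps)\,t_*\}\big)\ge f(\eps)\,\frac{\ell^4}{t_*^2}.
\]
\end{theorem}

\paragraph{Proof sketch.}
We attach a sequence of shrinking trees to a box, each near a single point. The potentials vary little near that point, so the rest of the domain cannot cancel the effect of the tree.

Taking $f(\eps)=1/\log(1/\eps)$ gives one pair $(\mu,\nu)$ for which the rate $\ell$ fails in $L^p$ for every $p>6$ if $d=2$, and for every $p>4$ if $d\ge3$.

\section{Related works}\label{sec:related}

\subsection{Known quantitative bounds for QOT}

\paragraph{Bounds with few geometric assumptions.}
Nutz \cite{Nutz} proved qualitative convergence of the support, and Eckstein and Nutz \cite{EN} found the order $\ell^2$ of the value gap. Wiesel and Xu \cite{WX} proved the sharp self-transport bound. For Lipschitz $T$ and a star-shaped source satisfying Assumption~\ref{as:mu}, they also proved $b\lesssim\eps^{1/(4(d+1)^2)}$. By Theorem~\ref{thm:fixed}, star-shapedness cannot simply be dropped when $d\ge3$, whatever the exponent. Our starting points are the tail bound and the affine bound of \cite[Theorems 3.6 and 3.7]{NNN}.

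\paragraph{Bounds for regular data.}
The scalar case was treated in \cite{GN0}. For H\"older densities and bi-$C^{1,\alpha}$ maps, \cite{GK,GGK} give interior regularity of the potentials and the sharp size of interior sections of the support. See \cite{CKX} for estimates up to the boundary. The sharp global rate $b\asymp\ell$ is proved in \cite[Theorem 1.3]{GN1} for positive $C^{1,\alpha}$ densities on uniformly convex $C^{3,\alpha}$ domains, and \cite{GN2} gives finer asymptotics. The constants in these bounds depend on the domains. Corollary~\ref{cor:Lp} shows that, for $d\ge2$, a global bound $b\le C\ell$ must use more than $\kappa$, however smooth the non-affine map is.

\subsection{Sources of the methods}
The substitution $y=T(z)$ is used in \cite{NNN}, and Step 1 in the proof of Theorem~\ref{thm:upper} adapts the self-transport argument of \cite{WX}. Gonz\'alez-Sanz and Nutz \cite{GN1} observed that $K$ is cubic and derived the divided-difference equation that appears below as \eqref{eq:w}. They use it to bound the potentials after localizing the support. Here no localization is available in advance, and the main task is to make the cubic terms accumulate.

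The set in Lemma~\ref{lem:lattice} is a lattice version of the curves of Peano \cite{Peano} and Osgood \cite{Osgood}. The function on it is modeled on Whitney's function that is not constant on a connected set of critical points \cite{Whitney}. Correspondingly, the count of levels behind \eqref{eq:sup} resembles the proof of the Morse--Sard theorem.

\section{Conclusion}\label{sec:conclusion}
Under Assumption~\ref{as:T} and for $d\ge2$, the affine pointwise bound, with its mild dependence on the source, extends to no other map. The tail bound does improve beyond distance $C\ell$, by a factor $\ell^2$. Up to the cutoff $t_*$ it cannot be improved further.

\paragraph{Limitations.}
The lower bounds require $\kappa$ to be small in terms of $d$ and $\varphi$. The Lipschitz examples vary with $\eps$, and the domain in Theorem~\ref{thm:fixed} is not claimed to be Lipschitz. We therefore do not disprove the rate $\ell$ on a fixed Lipschitz domain with a constant depending on that domain.

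\paragraph{Open questions.}
We do not know whether every non-affine bi-Lipschitz Monge map violates the uniform bound. It would also be useful to characterize the domains on which all smooth maps satisfy $b=O(\ell)$.

\appendix
\section{Additional proofs}\label{app}

We use the following consequences of Assumption~\ref{as:T}. If $y=T(z)$, then $\lambda\|x-z\|\le\|y-T(x)\|\le L\|x-z\|$. Both $D$ and $S$ lie between $\frac\lambda2\|x-z\|^2$ and $\frac L2\|x-z\|^2$, and their gradients in either variable have norm at most $L\|x-z\|$. Finally $|K|\le S$, and $|K|\le M\|x-z\|^3$ on the unit ball.

\subsection{Proof of Section~\ref{sec:upper}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The proof uses $M$ only as an upper bound. We may thus assume $M>0$ and obtain $M=0$ as a limit. All points lie in $\spt\mu$, and all integrals are taken against $\mu$.

\textbf{Step 1: the symmetric problem.}
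Let $\xi^s(x,z)=\sigma(x)+\sigma(z)-S(x,z)$ solve \eqref{eq:marg}, and let $m=\sigma(x_0)=\max\sigma$. Every row of $\xi^s$ is positive somewhere, so $m>0$ and $\sigma\ge-m$. For $x\in B(x_0,r)$, \eqref{eq:comp} gives $z$ with
\[
\|x-z\|\le2\sqrt{m/\lambda},\qquad m-\sigma(x)\le Lr(\|x-z\|+r).
\]
Hence $\xi^s(x_0,\cdot)\ge2m-2Lr\sqrt{m/\lambda}-\frac32Lr^2$ on $B(x_0,r)$. By \eqref{eq:marg} and the choice of $r$, this lower bound is at most $r^2$. Therefore $|\sigma|\le C_1r^2$.

\textbf{Step 2: the flux.}
Put
\[
\alpha=u-\sigma,\qquad\beta=\sigma-v,\qquad\delta(x,z)=\alpha(x)-\beta(z),\qquad J=[\xi]_+-[\xi^s]_+ .
\]
Then $\xi=\xi^s+\delta-K$, and all rows and columns of $J$ integrate to zero. Call a pair \emph{long} if $\|x-z\|>C_2r$, where $C_2^2=8C_1/\lambda$, and \emph{short} otherwise. On long pairs,
\begin{equation}\label{eq:long}
\xi^s\le0,\qquad J=[\xi]_+,\qquad\xi\le\delta-\tfrac\lambda4\|x-z\|^2 .
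\end{equation}
On short pairs, $|K|\le k\coloneqq\min\{M(C_2r)^3,L(C_2r)^2\}$. The positive part is nondecreasing and $1$-Lipschitz, so the following hold for all pairs.
\begin{enumerate}[label=(J\arabic*)]
\item $|J|\le|\delta|+k$.
\item If $J\delta<0$, then the pair is short, $|\delta|\le k$ and $|J|\le k$.
\item If $|\delta|\ge2k$, then $J\delta\ge0$ and $|J|\ge\min\{k,[\xi^s]_+\}$.
\end{enumerate}
Since $\iint J\delta=0$, \eqref{eq:long} and (J2) give
\[
\frac\lambda4\iint_{\rm long}\|x-z\|^2[\xi]_+\le k^2\,(\mu\otimes\mu)(\text{short pairs}).
\]
Dividing by $\eps$ proves \eqref{eq:energy}.

\textbf{Step 3: no flux crosses a light level.}
Both $k$ and $\xi^s$ are at most $C_3r^2$. With $m_0=\eps/(C_3r^2)$, it follows that
\begin{equation}\label{eq:m0}
\int\min\{k,[\xi^s(x,z)]_+\}\,\mu(dz)\ge km_0\qquad\text{for all }x.
\end{equation}
Call $t\in\R$ \emph{light} if $W=\{z:|\beta(z)-t|\le3k\}$ has $\mu(W)<m_0/8$, and \emph{heavy} otherwise.

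Fix a light $t$ and let $A=\{x:|\alpha(x)-t|\le k\}$. For $x\in A$ put
\[
I_+=\int_{\beta<t-3k}J(x,z)\,\mu(dz),\qquad I_-=-\int_{\beta>t+3k}J(x,z)\,\mu(dz).
\]
By (J3) and \eqref{eq:m0}, $I_++I_-\ge k(m_0-\mu(W))$. The row of $J$ integrates to zero, so (J1) gives $|I_+-I_-|\le5k\mu(W)$. Thus
\[
\min\{I_+,I_-\}\ge\tfrac k2\big(m_0-6\mu(W)\big)>k\mu(W).
\]

Let $\chi(x,z)=\mathbf 1_{\alpha(x)>t}-\mathbf 1_{\beta(z)>t}$, so that $\iint J\chi=0$. Where $\chi\ne0$, it has the sign of $\delta$, and $t$ lies between $\alpha(x)$ and $\beta(z)$. By (J2), $J\chi$ can be negative only on $A\times W$, and there it is at least $-k$. For $x\in A$, the integral of $J\chi$ over $z\notin W$ is $I_+$ or $I_-$. So the row integral of $J\chi$ is positive for $x\in A$ and nonnegative otherwise. We conclude that
\begin{equation}\label{eq:light}
\mu(A)=0\qquad\text{and}\qquad J\chi=0\ \text{ almost everywhere.}
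\end{equation}

\textbf{Step 4: counting heavy levels.}
By Fubini's theorem, $\int_\R\mu(|\beta-t|\le3k)\,dt=6k$. The heavy levels therefore have Lebesgue measure at most $48k/m_0\le CMr^5/\eps$.

Let $(x,z)$ be a long pair with $\xi(x,z)>0$. If $\beta(z)<t<\alpha(x)$, then $J\chi>0$ on a neighborhood of $(x,z)$, so $t$ is heavy by \eqref{eq:light}. By \eqref{eq:long},
\[
\tfrac\lambda4\|x-z\|^2\le\delta(x,z)\le CMr^5/\eps .
\]
Since $\spt\widetilde\pi_\eps$ is the closure of $\{\xi>0\}$, this proves \eqref{eq:sup}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:upper}]
Apply Theorem~\ref{thm:upper} with $r=(\eps/\kappa^2)^{1/(d+2)}$. Together with the trivial bound $b\le2L$, this gives the first two claims.

By \eqref{eq:light} and continuity, every value of $\alpha$ is heavy. Since $\overline\Omega$ is connected, $\osc\alpha\le C\ell^{3-d}$. Also $\osc u\le2L$ by \eqref{eq:comp}. Hence $\osc u\le Ct_*^2$ in every dimension. Each column of $\xi$ is positive somewhere, and $\xi(\cdot,z)\le r^2$ somewhere in $B(z,r)$. Thus $-\sup u\le v\le-\inf u+Cr^2$, which gives the last claim.
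\end{proof}

\subsection{Proof of Section~\ref{sec:lower}}

From now on $d\ge2$ and $M>0$. Choose an interior point of the unit ball at which $\nabla^3\varphi\ne0$. The problem with cost $D$ is invariant under affine changes of variable, which alter distances and volumes by bounded factors. We may therefore assume that this point is $0$, that $\nabla^2\varphi(0)=I$, and that
\[
q_k\coloneqq\tfrac1{12}\partial_k^3\varphi(0)>0\qquad(1\le k\le d).
\]
Indeed, a nonzero cubic form is nonzero on every vector of almost every orthonormal basis $\ee_1,\dots,\ee_d$, and we can change signs. Put
\[
\gamma=\frac1{100d},\qquad\eta=\tfrac12(1+2\gamma)^2\in[0.5,0.511],\qquad q_*=\gamma^2\min_kq_k .
\]

A small $\theta=\theta(d,\varphi)$ is fixed in the next proof. Given $\theta$, choose $R_0\le\theta$ so that $Q=[-3R_0,3R_0]^d$ lies inside the original unit ball and, for $x,z\in Q$,
\begin{equation}\label{eq:taylor}
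\begin{aligned}
\big|D(x,z)-\tfrac12\|x-z\|^2\big|&\le\theta\|x-z\|^2,\\
\big|K(x,z)-\tfrac1{12}\nabla^3\varphi(0)[z-x]^3\big|&\le\theta\|x-z\|^3 .
\end{aligned}
\end{equation}
This is possible by Taylor's formula and \eqref{eq:K}. Constants now depend only on $d$ and $\varphi$.

We first show that a prescribed function on a lattice tree can be realized as a potential, if only nearby points may be coupled.

\begin{proposition}[Prescribing the potential]\label{prop:real}
Let $\mathcal T$ be a finite subtree of the nearest-neighbor graph $\Z^d$, with vertex set $V$ and $\#V\ge2$. Let $F:V\to\R$ change by at most $1$ along each edge of $\mathcal T$. Put $h_0=(\eps\,\#V)^{1/2}$, and assume that $6h_0V$ and a point $o$ lie in $[-R_0,R_0]^d$.

Then there are $h\in[h_0,3h_0]$, a connected polyhedral Lipschitz domain $U$ within distance $h$ of $o+2h\mathcal T$, and bounded measurable $u_0,v_0$ on $U$ with the following properties. Write
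\[
\xi_0(x,z)=u_0(x)+v_0(z)-D(x,z),\qquad\zeta=[\xi_0]_+\mathbf 1_{\|x-z\|<1.9h}.
\]
\begin{enumerate}[label=(\alph*)]
\item All rows and columns of $\zeta$ have Lebesgue integral $\eps\Leb(U)=\eta\theta^dh^{d+2}$.
\item $U$ contains disjoint cubes $B_i$ of volume between $0.88(\theta h)^d$ and $(\theta h)^d$, one for each vertex and each edge of $\mathcal T$. For a vertex $p$, the center of $B_p$ is $o+2hp$. If $i,j$ are equal or incident, then $\zeta\ge ch^2$ on $B_i\times B_j$.
\item There is a map $p(\cdot):U\to V$, equal to $p$ on $B_p$, such that $\|x-o-2hp(x)\|\le3h$ and
\[
-2h^2\le u_0(x)+v_0(z)-q_*h^3\big(F(p(x))-F(p(z))\big)\le1.1h^2\qquad(x,z\in U).
\]
\item $\Leb(U\cap B(x,s))\ge cs^d$ for $x\in\overline U$ and $s\le h$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use coordinates $x=o+hX$. In this proof, constants in $O(\cdot)$ do not depend on $\theta$.

\textbf{Step 1: a family of domains.}
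Choose a parameter $\omega_e\in[0,\gamma]$ for each edge $e$ of $\mathcal T$. Let $X_i$ enumerate the points $2p$ for $p\in V$, and the points $2p+(1+\omega_e)\ee_k$ for the edges $e=\{p,p+\ee_k\}$. Write $i\sim j$ for an incident vertex and edge, and $i\simeq j$ if $i\sim j$ or $i=j$.

Put $P_{ij}=\eta-\frac12\|X_i-X_j\|^2$. If $i\sim j$, then $\|X_i-X_j\|\in[1-\gamma,1+\gamma]$, so $\gamma\le P_{ij}\le6\gamma\eta$. If $i\not\simeq j$, then $\|X_i-X_j\|\ge1.4$, so $P_{ij}<-0.4$. The system
\begin{equation}\label{eq:masses}
\sum_{j\simeq i}m_jP_{ij}=\eta\qquad\text{for all }i
\end{equation}
has the form $m=\mathbf 1-\mathsf Am$, where $\mathsf A\ge0$ has row sums at most $12d\gamma=0.12$. So it has a unique solution, which is continuous in $\omega$ and satisfies $m_i\in[0.88,1]$.

Let $\mm=\theta^{-d}\Leb$. The \emph{bead} $B_i$ is the axis-parallel cube with center $X_i$ and $\mm(B_i)=m_i$. For $i\sim j$, join the two facing sides of $B_i$ and $B_j$ by a \emph{neck}: a box with axis on $[X_i,X_j]$ whose cross-section has side $\theta^3$. Since $d\ge2$, each neck has mass $O(\theta)$.

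Let $Y$ be the disjoint union of these closed pieces, and define $h$ by $\eta h^2=\eps\,\mm(Y)$. Since $\#V\le\mm(Y)\le3\#V$, we have $h_0\le h\le3h_0\le\theta$. Let $U$ be the interior of the union of the pieces, in the coordinates $x$. Pieces meet only where a neck ends in the middle of a face of a bead. Thus $U$ is a connected Lipschitz domain, and (d) holds.

The pieces form a tree under adjacency. Call two pieces \emph{near} if their distance in this tree is at most $8$. Each piece is near $O(1)$ others. Pieces that are not near lie along disjoint edges of $2\Z^d$, so their Euclidean distance exceeds $1.9$. Call a pair of pieces \emph{allowed} if they are near and are not two beads with $i\not\simeq j$. We use the same words for pairs of points.

\textbf{Step 2: the restricted problem.}
Let $D_h(X,Z)=h^{-2}D(o+hX,o+hZ)$, and define $K_h$ in the same way. Consider the cost equal to $D_h$ on allowed pairs and to a large constant $\Lambda$ elsewhere. It is continuous on $Y\times Y$. Let $u,v$ solve \eqref{eq:marg} for this cost, the measure $\mm$ and the right side $\eta$. Let $g$ be the positive part of the slack, and put $\xi(X,Z)=u(X)+v(Z)-D_h(X,Z)$ on all pairs.

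By \eqref{eq:comp}, $u$ and $v$ are $O(1)$-Lipschitz on each piece. Coupling each piece independently with itself has a cost that does not depend on $\Lambda$. Hence, for large $\Lambda$, the total integral of $g$ over forbidden pairs is at most $\theta$. By the marginal equations, the integral of $g$ over pairs with a point in a given neck is $O(\theta)$.

Let $u_i,v_i$ be the averages over $B_i$, and let $\xi_{ij}=u_i+v_j-\frac12\|X_i-X_j\|^2$. For near beads, $\xi=\xi_{ij}+O(\theta)$ on $B_i\times B_j$. Integrating the row equation over $B_i$ gives
\begin{equation}\label{eq:rows}
\sum_{j\simeq i}m_j[\xi_{ij}]_+=\eta+O(\theta).
\end{equation}
For $i\sim j$, cut the tree of pieces between $B_i$ and the neck leading to $B_j$. This splits $Y$ into $Y_1\supset B_i$ and $Y_2\supset B_j$. The two marginals of $g$ agree, so
\begin{equation}\label{eq:cut}
\iint_{Y_1\times Y_2}\big(g(X,Z)-g(Z,X)\big)\,d\mm\,d\mm=0 .
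\end{equation}
Only $O(1)$ allowed pairs of pieces cross the cut, and all except $(B_i,B_j)$ contain a neck. Hence $[\xi_{ij}]_+=[\xi_{ji}]_++O(\theta)$.

Put $s_i=\frac12(u_i+v_i-\eta)$. The mean of $\xi_{ij}$ and $\xi_{ji}$ is $P_{ij}+s_i+s_j$, so $[\xi_{ij}]_+=[P_{ij}+s_i+s_j]_++O(\theta)$ for $i\simeq j$. By \eqref{eq:masses} and \eqref{eq:rows},
\[
\sum_{j\simeq i}m_j\big([P_{ij}+s_i+s_j]_+-P_{ij}\big)=O(\theta).
\]
At an index maximizing $|s_i|$, no term has sign opposite to $s_i$. The term $j=i$ has size at least $m_i\min\{2|s_i|,\eta\}$. For small $\theta$ this forces $\max|s_i|=O(\theta)$. Since $P_{ij}\ge\gamma$ for $i\simeq j$, we get
\begin{equation}\label{eq:beads}
\xi_{ij}=P_{ij}+O(\theta),\qquad\text{that is,}\qquad u_i+v_j=\eta+O(\theta).
\end{equation}
By chaining, \eqref{eq:beads} holds for any two beads at bounded tree distance.

A point $X$ of a neck is within $0.51$ of the center of an adjacent bead $B_i$. Its row equation gives $u(X)+v_i\le\eta/m_i+\frac12(0.51)^2+O(\theta)$. Thus $u(X)\le u_i+\frac14$, and likewise for $v$. By chaining, $u(X)+v(Z)$ is bounded above on $Y\times Y$ independently of $\Lambda$. For large $\Lambda$, therefore, $g$ vanishes on all forbidden pairs.

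Every $X$ now has a near partner $Z$ with $u(X)+v(Z)>0$. With \eqref{eq:beads} and the upper bound on $v$, this gives a lower bound on $u$, and similarly for $v$. In summary, on each neck and its chosen adjacent bead,
\begin{equation}\label{eq:necks}
-1\le u(X)-u_i\le\tfrac14,\qquad-1\le v(X)-v_i\le\tfrac14 .
\end{equation}
On near pairs we obtain $\xi=O(1)$ and $u(X)+v(Z)\le1.1$. So $\xi<0$ on allowed pairs at distance at least $1.9$. By \eqref{eq:beads}, also $\xi<0$ on forbidden pairs at smaller distance. Hence $g=[\xi]_+\mathbf 1_{\|X-Z\|<1.9}$. Setting $u_0(x)=h^2u(X)$ and $v_0(x)=h^2v(X)$ proves (a) and (b), for every $\omega$.

\textbf{Step 3: the increments.}
Let $a=(u-v)/2$, with bead averages $a_i$. Then
\begin{equation}\label{eq:w}
g(X,Z)-g(Z,X)=2w(X,Z)\big(a(X)-a(Z)-K_h(X,Z)\big),
\end{equation}
where $w=0$ on forbidden pairs and, on allowed pairs,
\[
w(X,Z)=\int_0^1\mathbf 1\{s\,\xi(X,Z)+(1-s)\,\xi(Z,X)>0\}\,ds .
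\]
We have $0\le w\le1$, and $w=1$ on $B_i\times B_j$ for $i\simeq j$. Since $\xi=O(1)$ on near pairs, $g=O(w)$. So each row integral of $w$ is bounded below independently of $\theta$.

Let $A$ be the supremum of $|a(X)-a(Z)|$ over near pairs. On such pairs $K_h=O(h)$. By \eqref{eq:cut} and \eqref{eq:taylor},
\begin{equation}\label{eq:incr}
a_i-a_j=\tfrac h{12}\nabla^3\varphi(0)[X_j-X_i]^3+O\big(\theta(h+A)\big)\qquad(i\sim j).
\end{equation}
For each $X$, the right side of \eqref{eq:w} integrates to zero in $Z$, and necks contribute $O(\theta(h+A))$. For $X\in B_i$ this gives $\sum_{j\simeq i}m_j(a(X)-a_j)=O(h+\theta A)$. With \eqref{eq:incr}, we get $a(X)=a_i+O(h+\theta A)$ on $B_i$. Inserting this into the equation for a point $X$ of a neck adjacent to $B_i$ gives the same estimate there.

Hence $A=O(h+\theta A)$, and $A=O(h)$ for small $\theta$. The error in \eqref{eq:incr} is therefore $O(\theta h)$.

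\textbf{Step 4: tuning the parameters.}
We claim that the differences $a_i-a_j$ are continuous functions of $\omega$. Any continuous solution of the marginal equations restricted to allowed pairs solves the problem of Step 2 for all large $\Lambda$. So $g$ is uniquely determined by $\omega$. Parametrize each piece affinely by the unit cube. Then the cost and the measure depend continuously on $\omega$, and the solutions with $u_1=0$ are uniformly bounded and Lipschitz on each piece. By the Arzel\`a--Ascoli theorem and uniqueness, $g$ is continuous in $\omega$. Since $g=\xi$ on $B_i\times B_j$ for $i\simeq j$, the claim follows.

For an edge $e=\{p,p+\ee_k\}$ define
\[
\Phi_e(\omega)=\frac{a_p-a_{p+\ee_k}}h-q_k(2+3\gamma^2)-q_*\big(F(p)-F(p+\ee_k)\big).
\]
By Step 3, the first term equals
\[
q_k\big((1+\omega_e)^3+(1-\omega_e)^3\big)+O(\theta)=q_k(2+6\omega_e^2)+O(\theta).
\]
For small $\theta$, $\Phi_e$ is thus negative on the face $\omega_e=0$ and positive on the face $\omega_e=\gamma$. By the Poincar\'e--Miranda theorem \cite{Miranda}, a continuous map on a cube with these sign conditions has a zero. At that zero, for all $p,p'\in V$,
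\[
a_p-a_{p'}=q_*h\big(F(p)-F(p')\big)-h(2+3\gamma^2)\sum_kq_k(p_k-p_k').
\]
The last term is $O(R_0)=O(\theta)$. Moreover $u_p+v_{p'}=\eta+a_p-a_{p'}+O(\theta)$. On each piece other than a vertex bead, let $p(\cdot)$ be an endpoint of the edge along which the piece lies. Then \eqref{eq:beads} and \eqref{eq:necks} give (c).
\end{proof}

Next we construct the tree and the function. Put $d_*=\min\{d,3\}$.

\begin{lemma}[A Whitney-type function]\label{lem:lattice}
Let $n\ge3$ be a power of $3$, and let $N\ge4n$ and $\bar g\ge1$ be integers. There are a lattice tree $\mathcal T$ with vertex set $0\in V\subset\{0,\dots,N-1\}^d$, and a function $F:V\to[0,n^{d_*}]$ that changes by at most $1$ along its edges, such that:
\begin{enumerate}[label=(\roman*)]
\item $\#\{p'\in V:\|p'-p\|_\infty\le s\}\ge cs^d$ for $p\in V$ and $1\le s\le N$;
\item $|F(p)-F(p')|\le Cn\|p-p'\|^2$ whenever $\|p-p'\|_\infty<\bar g/5$;
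\item $\mathcal T$ contains at least $cN^d/n^{d_*}$ vertex-disjoint paths of length at most $Cn^{d_*}$, each with ends $p,p'$ such that $\|p-p'\|\le\bar g$ and $F(p)-F(p')\ge cn^{d_*}$.
\end{enumerate}
The constants depend only on $d$.
\end{lemma}

\begin{proof}
\textbf{Step 1: one block.}
Let $z_1,z_2,\dots$ be the Peano order of $\{0,\dots,n-1\}^{d_*}$. For $n=3$ it is the back-and-forth order from $(0,\dots,0)$ to $(2,\dots,2)$, with earlier coordinates varying faster. In general, the $3^{d_*}$ subcubes are visited in that order. The subcube with index $(i_l)$ carries the previous order, reflected in each coordinate $j$ for which $\sum_{l\ne j}i_l$ is odd. By induction, consecutive points are neighbors, and each triadic cube occupies an interval of indices that begins and ends at opposite corners.

For $1\le3^k<n$ define the nondecreasing gap lengths
\[
g_k=\min\big\{\bar g,\ \lceil3^{kd_*/2}n^{-1/2}\rceil\big\}.
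\]
Then $g_0=1$ and $\sum_k3^{-k}g_k\le3$. Define $\psi$ on $\{0,\dots,n-1\}$ by $\psi(0)=0$ and $\psi(j)-\psi(j-1)=g_k$, where $3^k$ is the largest power of $3$ dividing $j$. A triadic interval with $3^k$ points has an image of diameter at most $3^{k+1}$. In particular $w\coloneqq\psi(n-1)+1\le4n$.

Let $E$ be the range of $\psi$, and let $P_t=\psi(z_t)$, coordinatewise. Suppose $P_t$ and $P_{t+1}$ differ in coordinate $j$. The \emph{link} $\mathcal L_t$ consists of the lattice points $p$ with $p_j$ strictly between their $j$th coordinates and
\[
|p_i-P_{t,i}|\le\tfrac14\dist(p_j,E)\qquad(i\ne j).
\]
For the last index, let $\mathcal L_t$ be empty. Let $V_0$ be the union of the sets $\{P_t\}\cup\mathcal L_t$. Put $\dep(p)=\max_i\dist(p_i,E)$. On $\mathcal L_t$ this equals $\dist(p_j,E)$, which is the sup-distance to the nearer of $P_t$ and $P_{t+1}$.

\textbf{Step 2: separation.}
Let $p\in\{P_t\}\cup\mathcal L_t$ and $p'\in\{P_{t'}\}\cup\mathcal L_{t'}$ with $t\ne t'$, and put $\delta=\|p-p'\|_\infty$. We claim that both depths are at most $2\delta$. We may assume $\dep(p)\ge\dep(p')$ and $p\in\mathcal L_t$. This link crosses a gap of length $g_k$, $k\ge1$, in some direction $j$. There are three cases.
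\begin{itemize}
\item If $p'$ is not in a link of direction $j$, then $\dist(p_j',E)\le\frac14\dep(p')$. So $\delta\ge\frac34\dep(p)$.
\item If $p'$ is in a link of direction $j$ across another gap, then a point of $E$ separates $p_j$ from $p_j'$. So $\delta\ge\dep(p)$.
\item Suppose both links cross the same gap in direction $j$. The endpoint of each on the lower side is the first or last point of a triadic cube of side $3^k$. Such a cube has only one of these two corners on a given face, and only one step joins that corner to the outside. So the two cubes are different. They are separated in another coordinate by a gap of length at least $g_k$. Hence $\delta\ge g_k-2g_k/8\ge\dep(p)$.
\end{itemize}
This proves the claim. In particular the sets $\{P_t\}\cup\mathcal L_t$ are disjoint, and we define $F_0=t$ on each.

Suppose now that $5\delta<\bar g$. By the claim, there are $s\in\{t,t+1\}$ and $s'\in\{t',t'+1\}$ with $\|P_s-P_{s'}\|_\infty\le5\delta$. If $s\ne s'$, let $3^k$ be the side of the smallest triadic cube containing $z_s$ and $z_{s'}$. Then $g_{k-1}\le5\delta<\bar g$, so $3^{(k-1)d_*}\le25n\delta^2$, while $|s-s'|\le3^{kd_*}$. In either case $|t-t'|\le Cn\delta^2$. This is (ii) for $F_0$.

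\textbf{Step 3: the other properties of the block.}
Call a lattice edge \emph{good} if the function changes by at most $1$ along it. Good edges connect $V_0$, because each point of a link can be moved to its axis, and the axes join consecutive points $P_t$.

We check (i) in dimension $d_*$ for $s\le w$. For $p=P_t$, use the triadic cubes containing $z_t$. For $p$ in a link and $s\ge2\dep(p)$, use the nearer endpoint. If $s<2\dep(p)$, note that the link consists of the lattice points of a convex double pyramid. It has sup-diameter $g_k>s$ and contains a cube of side $cg_k$. Contracting toward $p$ by the factor $s/g_k$ gives a cube of side $cs$ inside it, within distance $s$ of $p$. This cube, together with $p$, provides enough lattice points.

The points $(n/3-1)\ee_2$ and $(n/3)\ee_2$ lie in the first and sixth subcubes of side $n/3$. So their indices differ by at least $4(n/3)^{d_*}$. Their images under $\psi$ are at distance at most $\bar g$. The axes join these images by a simple path of good edges, of length at most $w^{d_*}$.

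\textbf{Step 4: tiling.}
Let $N'\ge N/2$ be the largest multiple of $w$ that is at most $N$. Tile $\{0,\dots,N'-1\}^{d_*}$ by copies of $(V_0,F_0)$, with adjacent copies mirror images of each other. Take the product with $\{0,\dots,N'-1\}^{d-d_*}$, with the function constant in the new coordinates. This defines $V$ and $F$.

Property (i) follows from Step 3 for $s\le w$, and by counting whole blocks for larger $s$. Property (ii) persists because the map folding $V$ onto $V_0$ is $1$-Lipschitz in each coordinate. Good edges connect $V$, since $V_0$ contains the corners of its block. The copies of the path from Step 3 are $(N')^d/w^{d_*}$ disjoint paths. Extend them to a spanning tree of good edges.
\end{proof}

\paragraph{The domains.}
We combine the two constructions. Two constants will be fixed below: a small $\bar R\le R_0$ and a large $\Gamma$. Until $\Gamma$ is fixed, $c$ and $C$ do not depend on it. Given $R\le\bar R$ and a small $\eps$, let
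\[
N=\Big\lfloor\Big(\frac{R^2}{36\eps}\Big)^{\frac1{d+2}}\Big\rfloor,
\]
and choose an integer $\bar g$ with
\begin{equation}\label{eq:range}
40\le\bar g\le\Big(\frac{RN^{d_*-1}}{12^{d_*}\Gamma}\Big)^{1/2}.
\end{equation}
Let $n$ be the least power of $3$ with $n^{d_*}\ge\Gamma\bar g^2N/R$. Then $3\le n\le N/4$. Apply Lemma~\ref{lem:lattice}, and then Proposition~\ref{prop:real}, whose hypothesis holds because $6h_0N\le R$.

Since $\#V\asymp N^d$, we have $h\asymp R/N$. By (b), (d) and (i),
\begin{equation}\label{eq:thick}
o\in U\subset o+[-h,R]^d,\qquad\Leb(U\cap B(x,s))\ge cs^d\quad(x\in\overline U,\ s\le R).
\end{equation}
Put $\tau=\bar gh/20\ge2h$ and $H=h^3n^{d_*}\asymp\Gamma\tau^2$.

If $\|x-z\|\le\tau$, then $\|p(x)-p(z)\|<\bar g/5$. So (ii) gives
\[
h^3|F(p(x))-F(p(z))|\le CR\,(\|x-z\|^2+h^2).
\]
Also $1.1h^2-D(x,z)\le-\frac16\|x-z\|^2$ when $\|x-z\|\ge1.9h$. Fix $\bar R$ so small that, by (c), $\xi_0\le0$ for $1.9h\le\|x-z\|\le\tau$. We obtain
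\begin{align}
&\zeta=[\xi_0]_+\ \text{ and }\ |\xi_0|\le C\tau^2&&\text{if }\|x-z\|\le\tau,\label{eq:N1}\\
&|u_0(x)+v_0(z)|\le CH&&\text{on }U\times U,\label{eq:N2}\\
&\xi_0\ge cH-C\tau^2&&\text{on }B_p\times B_{p'},\label{eq:N3}
\end{align}
where $p,p'$ are the ends of any path in (iii).

The next lemma passes from the restricted problem to the true optimizer. It allows $U$ to be part of a larger domain, as Theorem~\ref{thm:fixed} requires.

\begin{lemma}[Mass on long pairs]\label{lem:mass}
For a sufficiently large constant $\Gamma$, the following holds. Let $\Omega$ be connected and open, with $U\subset\Omega\subset Q$. Let $u,v,\xi,\widetilde\pi$ belong to the uniform measure on $\Omega$, the cost $D$ and the parameter $\eps'=\eps\Leb(U)/\Leb(\Omega)$. Let $2h\le\tau'\le\tau$, and put $\mathcal Z=\{x\in U:\dist(x,\Omega\setminus U)\le\tau'\}$. Consider two cases.
\begin{enumerate}[label=(\arabic*)]
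\item $\Omega=U$. Put $\Theta=\tau^2$.
\item $\Omega\ne U$, $\diam\mathcal Z\le\tau$, and $|\xi|\le\tau^2$ on $\mathcal Z\times\mathcal Z$. Put $\Theta=\tau^2+\sup|u(x)+v(z)|$.
\end{enumerate}
In both cases, $\widetilde\pi(\{\|x-z\|>\tau'\})\ge cR^dh^4/\Theta$.
\end{lemma}

\begin{proof}
\textbf{Step 1: a test function.}
On $U$ put $\alpha=u-u_0$ and $\beta=v_0-v$, so that $\xi-\xi_0=\alpha(x)-\beta(z)$. In case (1), let $I=\{0\}$. In case (2), let $I$ be the closed convex hull of $\alpha(\mathcal Z)\cup\beta(\mathcal Z)$. By \eqref{eq:N1}, $I$ has length at most $C\tau^2$.

Let $G(s)$ be $s$ minus its projection onto $I$. This function is nondecreasing and $1$-Lipschitz. On $\Omega\times\Omega$ define
\[
\Delta(x,z)=G(\alpha(x))\mathbf 1_U(x)-G(\beta(z))\mathbf 1_U(z),\qquad J=[\xi]_+-\zeta,
\]
with $\zeta$ extended by zero. By (a) and the choice of $\eps'$, the rows and columns of $J$ indexed by $U$ have Lebesgue integral zero. Hence $\iint J\Delta\,dx\,dz=0$.

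Suppose $\|x-z\|\le\tau'$. If both points are in $U$, then $J=[\xi]_+-[\xi_0]_+$ by \eqref{eq:N1}, so $J\Delta\ge0$. Otherwise each point is in $\mathcal Z$ or outside $U$, so $\Delta=0$.

\textbf{Step 2: the contribution of one path.}
Take a path from (iii), with successive beads $i_0=p,i_1,\dots,i_m=p'$, where $m\le Cn^{d_*}$. Let $\Delta_{ij}$ be the average of $\Delta$ over $B_i\times B_j$.

By the marginal equation, (a) and (b), the average of $\xi$ over any product of two beads is at most $h^2$. On $U\times U$, $\Delta$ differs from $\xi-\xi_0$ by at most the length of $I$. So \eqref{eq:N3} gives $\Delta_{pp'}\le-cH+C\tau^2$. Fix $\Gamma$ so large that $\Delta_{pp'}\le-c_1H$. Now
\[
\Delta_{pp'}=\sum_{l=0}^{m-1}\Delta_{i_li_{l+1}}-\sum_{l=1}^{m-1}\Delta_{i_li_l}.
\]
Thus the averages of $|\Delta|$ over these $2m-1$ products sum to at least $c_1H$.

On these products $\xi_0\ge ch^2$, so $|J|\ge\min\{|\Delta|,ch^2\}$. Consequently $J\Delta\ge k(|\Delta|-k)$ for every $0<k\le ch^2$. Take $k=c_2h^3$, with $c_2$ so small that $2mk\le c_1H/2$. The path then contributes at least $ch^{2d+3}H$ to $\iint J\Delta$.

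\textbf{Step 3: conclusion.}
There are at least $cN^d/n^{d_*}$ disjoint paths, and $J=[\xi]_+$ when $\|x-z\|>\tau'$. Therefore
\[
-\iint_{\|x-z\|>\tau'}[\xi]_+\,\Delta\,dx\,dz\ge cN^dh^{2d+6}\ge cR^dh^{d+6}.
\]
We have $\Delta\ge-C\Theta$ wherever $\xi>0$. In case (1), this follows from $\Delta=\xi-\xi_0$ and \eqref{eq:N2}. In case (2), \eqref{eq:N2} gives $|\alpha(x)-\beta(z)|\le C\Theta$ on $U\times U$, so all values of $\alpha$ and $\beta$ are within $C\Theta$ of $I$. Finally, $\widetilde\pi$ has Lebesgue density $[\xi]_+/(\eta\theta^dh^{d+2}\Leb(\Omega))$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Part (i) follows from Corollary~\ref{cor:upper} and Markov's inequality.

For (ii), take $R=\bar R$, $o=0$ and $\Omega=U$. By \eqref{eq:thick}, the uniform measure on $U$, read in the original coordinates, belongs to $\mathcal M_{\kappa_0}$. Here $\kappa_0$ does not depend on $\eps$ or $\bar g$. We have $h\asymp1/N\asymp\ell$, so the upper limit in \eqref{eq:range} has order $\ell^{(1-d_*)/2}=t_*/\ell$.

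Given $t\ge\ell$, choose $\bar g=\lceil C't/\ell\rceil$. Take the constant $C'\ge40$ so large that $\|x-z\|>\tau$ implies $\|y-T(x)\|\ge t$ in the original coordinates. This choice satisfies \eqref{eq:range} for $t\le ct_*$, and $\tau\asymp t$. Case (1) of Lemma~\ref{lem:mass}, with $\tau'=\tau$, gives mass at least $c\ell^4/t^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:Lp}]
The case $p=\infty$ is contained in Theorem~\ref{thm:tail}. For finite $p$, Corollary~\ref{cor:upper} bounds the $p$th moment by $C(\ell^p+\ell^4t_*^{p-2})$. The second term is attained by Theorem~\ref{thm:tail}(ii) at $t=ct_*$. The first is attained by the uniform measure on the unit ball, which belongs to $\mathcal M_{\kappa_0}$ after decreasing $\kappa_0$. Indeed, its mean-squared bias is at least $c\ell^2$ by \cite[Lemma A.1]{NNN}. Taking $p$th roots gives the formula. The final statement follows from the case $p=\infty$, and from \eqref{eq:sup} when $M=0$.
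\end{proof}

\subsection{Proof of Section~\ref{sec:fixed}}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
\textbf{Step 1: the domain.}
Let $Q_0=(-\bar R,\bar R)^{d-1}\times(-\bar R,0)$. For $j\ge1$ put
\[
R^{(j)}=10^{-j}\bar R,\qquad o_j=R^{(j)}(5\ee_1+\ee_d),\qquad Q_j=o_j+(-2R^{(j)},0)^d .
\]
Let $U_j$ be the domain constructed above with $R=R^{(j)}$, $o=o_j$, a small parameter $\eps_j$, and the largest $\bar g$ allowed by \eqref{eq:range}. Set
\[
\Omega=Q_0\cup\bigcup_{j\ge1}(Q_j\cup U_j).
\]
This open set is connected, since $U_j$ meets $Q_j$ and $Q_j$ meets $Q_0$. The sets $Q_j$ and $U_j$ satisfy the measure density condition up to scale $R^{(j)}$, uniformly in $j$. They also lie within $CR^{(j)}$ of $Q_0$. So the uniform measure $\mu$ on $\Omega$ satisfies Assumption~\ref{as:mu}, with $\kappa$ independent of all the $\eps_i$.

\textbf{Step 2: the contact zone.}
Fix $j$ and use the parameter $\eps_j'=\eps_j\Leb(U_j)/\Leb(\Omega)\le\eps_j$. Let $\ell$ and $t_*$ refer to $\eps_j'$. Constants with index $j$ may depend on $j$, but not on any $\eps_i$. By (a) we have $\ell\asymp h$, and the choice of $\bar g$ gives $c_jt_*\le\tau\le C_jt_*$.

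Let $\tau'=c_j't_*$, with $c_j'$ small. For small $\eps_j$ we have $\tau'\ge2h$. The set $U_j$ is at distance at least $R^{(j)}/2$ from all other parts of $\Omega$ except $Q_j$. Therefore $\mathcal Z\subset o_j+[-h,\tau']^d$, and $\diam\mathcal Z\le\tau$. We claim that
\begin{equation}\label{eq:final}
\widetilde\pi\big(\{\|x-z\|>\tau'\}\big)\ge c_j\ell^4/t_*^2 .
\end{equation}

Let $B=\overline\Omega\cap B(o_j,2\sqrt d\,\tau')$. Suppose first that $\xi\le0$ on $B\times B$. Then all mass in $B(o_j,\tau')$ moves farther than $\tau'$. This mass is at least $c_jt_*^d\ge c_j\ell^4/t_*^2$, which gives \eqref{eq:final}.

Otherwise $\xi$ is positive somewhere on $B\times B$. It is also at most $h^2$ somewhere on this set, because $B$ contains the bead at $o_j$. By Corollary~\ref{cor:upper}, pairs with $\xi>0$ have length at most $Ct_*$. So \eqref{eq:comp} shows that $u$ and $v$ oscillate by at most $Ct_*\tau'$ on $B$. Hence, for small $c_j'$,
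\[
|\xi|\le h^2+Ct_*\tau'\le\tau^2\qquad\text{on }B\times B .
\]
Case (2) of Lemma~\ref{lem:mass} applies, with $\Theta\le C_jt_*^2$ by Corollary~\ref{cor:upper}. This proves \eqref{eq:final}.

\textbf{Step 3: choosing the sequence.}
In the original coordinates, after decreasing $c_j$, \eqref{eq:final} reads
\[
\pi_{\eps_j'}\big(\{\|y-T(x)\|\ge c_jt_*\}\big)\ge c_j\ell^4/t_*^2 .
\]
Neither $c_j$ nor the required smallness of $\eps_j$ depends on the other choices. Choose $\eps_j\le1/j$ so small that also $f\le c_j$ on $(0,\eps_j]$. The sequence $(\eps_j')$ has the stated property.
\end{proof}

\end{document}
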